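# Clustering with Many Lines: Past the Coreset Barrier

Claude

*Autonomous unpublished manuscript*

> "Would you tell me, please, which way I ought to go from here?"
> "That depends a good deal on where you want to get to," said the Cat.
>
> – *Alice's Adventures in Wonderland*, Lewis Carroll

**Abstract**

We compute a $(1+\varepsilon)$-approximate $k$-line median clustering of $n$ points in $\mathbb R^d$ in time $(k/\varepsilon)^{O(\mu k)}\,d\,n^{1+o(1)}$, where $\mu=O(\min(d,\varepsilon^{-1}\log\varepsilon^{-1}))$. Coresets for this problem can require $2^k$ points, and exhaustive search over one takes $2^{\Omega(k^2)}$ time. We avoid this by showing that, when the lines are listed in random order, each has a short description in terms of the earlier ones.

For fixed $\varepsilon$, the running time is polynomial up to $k=O(\log n/\log\log n)$ in every dimension. In the plane, for $\varepsilon$ polynomially small in $k$, we prove that the dependence $2^{\Theta(k\log k)}$ is optimal under the Exponential Time Hypothesis. The algorithm also handles $k$-line means and, in fixed dimension, every symmetric norm of the distances.

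## 1 Introduction

We are interested in how the cost of the following problem grows with the number of lines.

**Problem 1.1** *Let $P$ be a set of $n$ points in $\mathbb R^d$, with repetitions allowed. For a set $L$ of lines, let $f_L(x)=\min_{\ell\in L}\operatorname{dist}(x,\ell)$, and view $f_L$ as a vector indexed by $P$. Find a set $L$ of at most $k$ lines for which $\|f_L\|_z$ is within a factor $1+\varepsilon$ of the minimum.*

The cases $z=1,2,\infty$ are $k$-line median, means and center.

For fixed $k$ and $d$, near-linear algorithms were given by Agarwal *et al.* [APV05] for the center, and by Feldman *et al.* [FFS06] for the median and means. Both rely on coresets. Har-Peled [Har06] reduced the size of the median coreset to $O(k\varepsilon^{-k-d}\log^{k+2}n)$, and later work improved the dependence on $n$ and $d$ [FS12, VX12, FSS20].

Har-Peled also showed that $2^k$ points can be necessary. He concluded that coresets are of no help once $k=\Omega(\log n)$, and asked whether other techniques can cluster efficiently with that many lines. The trouble in fact starts earlier, since choosing $k$ lines by exhaustive search over $2^k$ points takes $2^{\Omega(k^2)}$ time. To our knowledge, all previous approximation schemes pay either this factor or a factor $n^{\Omega(k)}$, as in [DRVW06]. None of their bounds is polynomial beyond $k=O(\sqrt{\log n})$.

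Any approximation algorithm decides whether $k$ lines cover $P$. This problem, *Line Cover*, is NP-hard [MT82] and can be solved in $k^{O(k)}n^{O(1)}$ time [LM05]. The best known factor is $(Ck/\log k)^k$ [ABDN16], so $k^{O(k)}$ is the natural target.

We reach this target. For every constant $z\ge1$, Theorem 6.2 solves Problem 1.1 in time

$$(k/\varepsilon)^{O\left(k\min(d,\ \varepsilon^{-1}\log\varepsilon^{-1})\right)}\cdot d\,n^{1+o(1)}.$$

In high dimension the first factor is $2^{\widetilde O(k/\varepsilon)}$, as it is for $k$-means with point centers [FMS07]. For fixed $d$ and $\varepsilon$, Theorem 6.3 gives time $k^{O(k)}n^{1+o(1)}$ for every symmetric norm, including $k$-line center. Theorem 7.1 is a matching lower bound for the planar median when $\varepsilon=k^{-c_0}$, for some constant $c_0$. At that accuracy, and under the Exponential Time Hypothesis (ETH), Har-Peled's question has a tight answer: clustering with $\Theta(\log n)$ lines takes $n^{\Theta(\log\log n)}$ time. For fixed $\varepsilon$ we prove only the upper bound.

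The idea is as follows. A good line is determined by a few input points, which we call pivots. Naming a pivot can take $\Theta(k)$ bits, one for each fork on a path down a binary tree. However, every such fork has another line of the solution passing near it. If that line is already known, we can jump to the fork instead of walking there. In a random order of the lines, only $O(\log k)$ forks per pivot remain, in expectation.

Some ingredients are borrowed. The reduction to points near a line follows [APV05, FFS06, Har06]. The peeling in Lemma 4.1 follows [FFSS07], and the tree is the one-dimensional split tree of [CK95]. Lemma 3.2 is a weighted form of the fact that a good axis lies in the span of a few points [HV02], combined with a barycentric spanner [AK08]. Encoding a solution in random order goes back to [PPZ99, Rad97]. The main new step is Theorem 5.2.

After the notation of Section 2, Section 3 describes a single line and Section 4 partitions the points. Section 5 constructs the short descriptions, and Section 6 turns them into algorithms. The lower bound is in Section 7, and Section 8 lists what remains open.

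## 2 Preliminaries

Throughout, $0<\varepsilon\le1/2$ and $2\le k\le n$. Algorithms are randomized and run on a real RAM.

A *symmetric norm* is a norm invariant under permutations and sign changes of the coordinates. Such a norm is monotone, and we scale it so that $\|\cdot\|_\infty\le\|\cdot\|\le n\|\cdot\|_\infty$.

Let $w^*=\min_{|L|\le k}\|f_L\|_\infty$. If $k$ lines cover $P$, then two out of any $k+1$ distinct points share a line. Branching on this pair finds a cover in $k^{O(k)}dn$ time. We therefore assume $w^*>0$.

**Observation 2.1** *Suppose that $p,q,x$ are within distance $\tau$ of a line, and $|x-p|\le|q-p|$. Then $x$ is within distance $4\tau$ of any line through $p$ and $q$.*

*Proof:* The claim is trivial if $p=q$. Otherwise, translate the given line to pass through $p$. It is now within $2\tau$ of $x$ and $q$, so the sine of its angle with $pq$ is at most $2\tau/|q-p|$. Hence the projection of $x$ onto it is within $2\tau$ of the line $pq$. ∎

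## 3 Describing a single line

Set
$$\mu=2+\min\left(d,\ \left\lceil 6\varepsilon^{-1}\ln(4/\varepsilon^4)\right\rceil\right),$$
and let $\Sigma$ be a finite set of positive numbers, called *scales*.

**Definition 3.1** A *sketch* $S$ consists of:

- a sequence of at most $\mu$ points of $P$, the *pivots*, whose first two members are $p$ and $q$ (possibly equal);
- two scales $s_p,s_q\in\Sigma$;
- two *grid vectors* $\xi,\zeta\in[-1,1]^\mu$, whose entries are multiples of $\varepsilon/(2\mu)$.

Let $e_1,e_2,\dots$ be the Gram–Schmidt frame of the affine hull of the pivots. The line $\ell_S$ passes through $p+s_p\sum_i\xi_ie_i$ and $q+s_q\sum_i\zeta_ie_i$, in a fixed direction if these coincide. We also define
$$u_S(x)=\min_{\alpha\in\mathbb R}\Big(|x-\alpha p-(1-\alpha)q|+|\alpha|s_p+|1-\alpha|s_q\Big).$$

There are $\varepsilon^{-O(\mu)}$ grid vectors, and $u_S(x)$ can be computed in $O(d)$ time.

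A *demand* on a line $\ell$ is a pair $(x,t)$ with $x\in P$, $t>0$ and $\operatorname{dist}(x,\ell)\le t$. We call $t$ its *tolerance*.

**Lemma 3.2** *Consider a finite nonempty set of demands on $\ell$, such that $\Sigma$ meets $[t,2t]$ for each tolerance $t$. There is a sketch $S$, whose pivots are points of demands, such that:*

*(i) $\operatorname{dist}(x,\ell_S)\le(1+3\varepsilon)t$ for every demand $(x,t)$;*

*(ii) $u_S(x)\le7t$ for every demand $(x,t)$;*

*(iii) $\operatorname{dist}(y,\ell)\le u_S(y)$ for every $y\in\mathbb R^d$.*

*Proof:* Write $x^*$ for the projection of $x$ onto $\ell$. Choose demands $(p,t_p)$ and $(q,t_q)$ that maximize $|p^*-q^*|/(t_pt_q)$. If all projections coincide, take both to be a demand of least tolerance. By this choice, every demand $(x,t)$ has an $\alpha$ with
$$x^*=\alpha p^*+(1-\alpha)q^*,\qquad|\alpha|t_p\le t,\qquad|1-\alpha|t_q\le t.\tag{1}$$

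Pick $s_p\in[t_p,2t_p]$ and $s_q\in[t_q,2t_q]$. Part (iii) follows from $|p-p^*|\le s_p$ and $|q-q^*|\le s_q$. Using the $\alpha$ of (1) gives $u_S(x)\le3t+4t$, which is (ii).

We now choose the remaining pivots. Let $U$ be the affine hull of the current pivots, let $\pi$ be the projection onto $U$, and put $y^\perp=y-\pi y$. As long as some demand has $|x-\pi x^*|>(1+\varepsilon)t$, add $x$ as a pivot.

To count these steps, let $A$ be the matrix with columns $(p^*)^\perp/t_p$ and $(q^*)^\perp/t_q$, and let $M=A^TA+\varepsilon^2I$. Both columns have length at most $1$, so $\varepsilon^4\le\det M\le4$ at all times.

Consider one step. Put $e=(x^*)^\perp$ and $a=(\alpha t_p/t,\ (1-\alpha)t_q/t)$. Then $e=tAa$ and $|a|^2\le2$. The triangle inequality gives $|e|>\varepsilon t$, and hence $a^TMa\le3|Aa|^2$. With $b=|\pi x-\pi x^*|$ we have
$$b^2+|x^\perp|^2>(1+\varepsilon)^2t^2\qquad\text{and}\qquad b^2+|x^\perp-e|^2\le t^2 .$$
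Therefore $|x^\perp|>(1+\varepsilon)|x^\perp-e|$. In particular $x\notin U$, so there are at most $d$ steps. Moreover, the squared cosine of the angle between $x^\perp$ and $e$ is at least $1-(1+\varepsilon)^{-2}\ge\varepsilon/2$.

Let $\gamma=A^Tx^\perp/|x^\perp|$. The step replaces $M$ by $M-\gamma\gamma^T$, which multiplies the determinant by $1-\gamma^TM^{-1}\gamma$. By Cauchy–Schwarz,
$$\gamma^TM^{-1}\gamma\ \ge\ \frac{(a\cdot\gamma)^2}{a^TMa}\ \ge\ \frac{(\varepsilon/2)|Aa|^2}{3|Aa|^2}=\frac\varepsilon6 .$$
So the process ends with at most $\mu$ pivots.

Finally, $\pi p^*$ is within $t_p$ of $p$, and $\pi q^*$ is within $t_q$ of $q$. We can thus choose the grid vectors so that the two points defining $\ell_S$ are within $\varepsilon t_p$ of $\pi p^*$ and within $\varepsilon t_q$ of $\pi q^*$. By (1), $\ell_S$ passes within $2\varepsilon t$ of $\pi x^*$, which proves (i). ∎

Part (i) makes $\ell_S$ a good substitute for $\ell$. Parts (ii) and (iii) will let us use $S$ to find points near the unknown line $\ell$ itself.

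## 4 Partitioning into tubes

### 4.1 Tubes

A *tube* is a subset of $P$ together with a line, its *axis*. Its *radius* is the largest distance from one of its points to the axis.

**Lemma 4.1** *Given $Q\subseteq P$ and an integer $h\ge0$, one can partition $Q$, in time $dn(k\log n)^{O(1)}$, into $O(k\log n)$ tubes and at most $2h$ loose points, with the following guarantee. Fix $k$ lines $L$ and a number $\tau$, both unknown to the algorithm, such that $f_L>\tau$ on at most $h$ points of $Q$. Then, with probability at least $1-(100n)^{-2}$, every tube has radius at most $4\tau$.*

*Proof:* Let $R$ be the set of remaining points. While $|R|>2h$, draw $O(k^2\log n)$ independent uniform pairs $p,q\in R$. For each pair, take a line through it and the $\lceil|R|/(4k)\rceil$ points of $R$ nearest to that line. Remove the thinnest of these tubes. There are $O(k\log n)$ rounds.

In each round, some line of $L$ is within $\tau$ of a set $A$ of at least $|R|/(2k)$ remaining points. With probability at least $1/(8k^2)$, both $p$ and $q$ are in $A$, and at least half of $A$ is no farther from $p$ than $q$ is. Such a pair gives radius at most $4\tau$, by Observation 2.1. The claim follows by a union bound over the rounds. ∎

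Fix a parameter $\kappa\in(0,4]$, and set
$$c=2+\lceil\log_2(23+8/\kappa)\rceil .$$
We will need tubes of radius at most $\kappa\tau$. The main algorithm uses $\kappa=4$. Smaller values are used only in fixed dimension, where a grid orthogonal to the axis splits a tube of radius $r$ into $O(\kappa^{1-d})$ tubes of radius at most $\kappa r/4$.

### 4.2 The split tree

Sort the points of a tube by their projections onto the axis, breaking ties in a fixed way. Let $\Delta(x,y)$ be the distance between the projections of $x$ and $y$.

The nodes of the *split tree* are runs of consecutive points, and the root is the whole tube. The first and last points of a node $v$ are its *ends*, and $\operatorname{len}(v)$ is the value of $\Delta$ on them. A node of positive length is split at the midpoint between the projections of its ends. A node of length zero is split into two runs of nearly equal size. Singletons are leaves. In all cases, a child has at most half the length of its parent.

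For the rest of this subsection, the tube has radius at most $\kappa\tau$, where $\tau>0$. Let $\ell$ be a line, and let $\beta$ be the sine of its angle with the axis. Projecting along $\ell$ shows that any two points $x,y$ of the tube satisfy
$$\operatorname{dist}(x,\ell)\le\operatorname{dist}(y,\ell)+\beta\Delta(x,y)+2\kappa\tau,\tag{2}$$
$$\beta\Delta(x,y)\le\operatorname{dist}(x,\ell)+\operatorname{dist}(y,\ell)+2\kappa\tau.\tag{3}$$

**Definition 4.2** The line $\ell$ *touches* a node $v$ if some point of $v$ is within $\tau$ of $\ell$. It *spans* $v$ if it touches $v$ and $\beta\operatorname{len}(v)\le\kappa\tau$.

By (2), all points of a node spanned by $\ell$ are within $(1+3\kappa)\tau$ of $\ell$.

For a path $v_0,v_1,\dots,v_D$ from the root, the *side node* $v_i'$ is the child of $v_i$ other than $v_{i+1}$.

**Lemma 4.3** *If $\ell$ spans none of $v_0,\dots,v_{D-1}$, then it touches at most $c$ side nodes.*

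*Proof:* Suppose it touches $v'_{i_1},\dots,v'_{i_r}$ at points $y_1,\dots,y_r$, where $i_1<\dots<i_r$ and $r\ge3$. The point $y_1$ lies to one side of $v_{i_2}$, while $y_2$ and $y_3$ lie in different children of $v_{i_2}$. So one of $\Delta(y_1,y_2)$ and $\Delta(y_1,y_3)$ is at least $\operatorname{len}(v_{i_2})/2$. By (3), $\beta\operatorname{len}(v_{i_2})\le(4+4\kappa)\tau$.

The line touches $v_{i_r}$ without spanning it, so $\beta\operatorname{len}(v_{i_r})>\kappa\tau$. Since lengths at least halve along the path, $2^{r-2}<4+4/\kappa$. ∎

Fix a depth bound $H$, and let $o$ be a point of the tube. Take the nodes of depth at most $H$ that contain $o$. The ends of their children, together with $o$, are the *landmarks* of $o$. An *entry node* of $o$ is a node of depth at most $H$ that contains a landmark. There are $O(H^2)$ entry nodes.

The next lemma lets us jump into the tree.

**Lemma 4.4** *Suppose that $\ell$ touches $v_i$ but does not span it, where $i\le H$. Let $o$ be any point of the tube with $\operatorname{dist}(o,\ell)\le7(1+3\kappa)\tau$. Then $v_r$ is an entry node of $o$ for some $r$ with $i-c<r\le i$.*

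*Proof:* Let $y\in v_i$ be within $\tau$ of $\ell$. By (3), $\beta\Delta(o,y)\le(8+23\kappa)\tau$. Since $\beta\operatorname{len}(v_i)>\kappa\tau$, we get $\Delta(o,y)<2^{c-2}\operatorname{len}(v_i)$.

If $o\in v_i$, we are done. Otherwise, let $v_j$ be the last node on the path that contains $o$. By symmetry, assume that $o$ precedes $v_{j+1}$. The first point $o'$ of $v_{j+1}$ is a landmark, and $\Delta(o',y)\le\Delta(o,y)$.

Let $r\le i$ be the largest index with $o'\in v_r$. Then $v_r$ is an entry node. If $r<i$, then $o'$ is the first point of $v_r$ and $y$ lies in its second child. Hence
$$2^{c-2}\operatorname{len}(v_i)>\Delta(o',y)\ge\operatorname{len}(v_r)/2\ge2^{i-r-1}\operatorname{len}(v_i),$$
so $i-r<c$. ∎

### 4.3 Finding the scale

The following lemma keeps the running time independent of the spread of $P$.

**Lemma 4.5** *In time $2^{O(k)}dn\log^{O(1)}n$ one can list $2^{O(k)}\log^3n$ numbers such that, with probability at least $0.99$, one of them lies in $[w^*/13,\,4w^*]$.*

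*Proof:* Apply Lemma 4.1 with $Q=P$ and $h=0$, and let $r$ be the largest radius. With the stated probability, $r\le4w^*$. Take $\kappa=4$, and let $E$ be the set of ends of all nodes of depth at most $ck+1$. Then $|E|=2^{O(k)}\log n$. Let $L$ be an optimal $k$-line center solution for $E$, and let $w_E\le w^*$ be its value.

Take any $\tau>\max(w_E,r/4)$ and any $x\in P\setminus E$. The path to $x$ has at least $ck+1$ side nodes that contain points of $E$, and each is touched by a line of $L$. By Lemma 4.3, some node containing $x$ is spanned, so $f_L(x)\le13\tau$. It follows that $w^*\le13\max(w_E,r/4)$.

Replace each line of $L$ by a line through a diametral pair of its cluster in $E$. By Observation 2.1, the largest distance $w'$ from a point of $E$ to its new line lies in $[w_E,4w_E]$. This number is either zero or determined by three points of $E$. List $\max(w',r/4)$ for all possibilities. ∎

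## 5 Short codes for $k$ lines

Fix an integer $h\ge1$, and set $H=h+ck$.

**Definition 5.1** A *layer* is a subset of $P$ partitioned into tubes and loose points. It is *$\tau$-good* for a set of lines $L$ if its tubes have radius at most $\kappa\tau$, and $f_L>\tau$ on at most $h$ of its points.

**Theorem 5.2** *Consider a collection of layers with $\Lambda$ tubes and loose points in total. Given their split trees, one can enumerate*
$$\big(kh\Lambda|\Sigma|/\varepsilon\big)^{O(\mu k)}\cdot2^{O(c\mu k\log k)}$$
*sets of at most $k$ lines of the form $\ell_S$, in time $dn(khc\mu)^{O(1)}$ per set, with the following property.*

*Let $L$ be any set of at most $k$ lines such that each layer $Q$ is $\tau_Q$-good for $L$, for some $\tau_Q>0$. Assume that $\Sigma$ meets $[t,2t]$ whenever $\min_Q\tau_Q\le t\le13\max(\max_Q\tau_Q,\|f_L\|_\infty)$. Then some enumerated set $L'$ satisfies*
$$f_{L'}(x)\le(1+3\varepsilon)\max\big(f_L(x),\,(1+5\kappa)\tau_Q\big)\quad\text{for every layer }Q\text{ and every }x\in Q.\tag{4}$$

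*Proof:* Call a node *big* if it has more than $h$ points, and *small* otherwise. A *fork* is a node with two big children. The *fringe* of a node consists of its ends and the points of its small children, so it has at most $2h+2$ points. The *anchor* of a sketch $S$ in a tube is the first point of the tube that minimizes $u_S$.

**Construction.** A *code* consists of a string of $B=\lceil c\mu k(2+\ln k)\rceil$ bits and a sequence of at most $k$ records. Each record describes a sketch by two scales, two grid vectors, and one *address* per pivot. An address either names a loose point, or specifies:

1. a tube;
2. a starting node, which is either the root or an entry node of the anchor, in this tube, of an earlier sketch;
3. a final depth, at most $H$;
4. an index between $1$ and $2h+2$.

To decode an address, walk down from the starting node to the final depth. At a fork, the next unused bit of the string selects the child. At any other node, move to the big child. The index then selects a point in the fringe of the last node.

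We discard codes for which this process is undefined. For every other code, we output the lines of its sketches.

**Size.** An address has $O(\Lambda kH^3h)$ possible values, and there are $2^B$ strings. This gives the claimed number of codes. Decoding an address takes $O(dn+H+h)$ time, which gives the time bound.

**Correctness.** We first define sketches satisfying (4), and then show that some code produces them. Touching and spanning in a layer $Q$ refer to its threshold $\tau=\tau_Q$.

Among the nodes that are leaves or are spanned by a line of $L$, call the maximal ones *terminal*. They partition each tube. Assign an *owner* in $L$ to each terminal node and each loose point. A spanned terminal node is owned by a line that spans it. Any other terminal node is a single point, and it is owned by its nearest line, as is each loose point.

For every loose point $x$, and every end $x$ of a terminal node, place the demand $(x,\max(\operatorname{dist}(x,\ell),\tau))$ on the owner $\ell$. For a spanned node, this tolerance is at most $(1+3\kappa)\tau\le13\tau$. So Lemma 3.2 applies, and gives a sketch $S(\ell)$ for each line that has demands. Let $L'$ consist of the lines of these sketches.

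For loose points and unspanned leaves, (4) is Lemma 3.2(i). Now let $v$ be a spanned terminal node with owner $\ell$. Both ends of $v$ are within $(1+3\varepsilon)(1+3\kappa)\tau$ of $\ell_{S(\ell)}$. The distance to a line is convex along the axis, and every point of the tube is within $\kappa\tau$ of the axis. Thus all of $v$ is within $(1+3\varepsilon)(1+3\kappa)\tau+2\kappa\tau$ of $\ell_{S(\ell)}$. This proves (4).

The sketches are now fixed. List them in a uniformly random order. We bound the expected number of bits needed for a pivot $x$ of $S(\ell)$. A loose point needs none, so assume that $x$ is an end of a terminal node $v_D$, and let $v_0,\dots,v_D$ be its path from the root. None of $v_0,\dots,v_{D-1}$ is spanned.

Every side node either contains a point with $f_L>\tau$ or is touched by a line of $L$. Lemma 4.3 therefore gives $D\le h+ck=H$.

Suppose that $v_r$ is available as a starting node. Follow the path from $v_r$, and stop on reaching $v_D$ or when the next node is small. This walk moves only into big children, so the decoder can reproduce it with one bit per fork. Moreover, $x$ is in the fringe of its last node. It remains to find a starting node with few forks below it.

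Let $v_i$, with $i<D$, be a fork. Its side node $v_i'$ is big, so it contains a point with $f_L\le\tau$. The terminal node containing this point lies inside $v_i'$. That terminal node is spanned, because a touched leaf is spanned. Call its owner the *guard* of $v_i$. The guard touches $v_i'$, so by Lemma 4.3 each line guards at most $c$ forks on the path.

Suppose that the guard $\ell'$ of $v_i$ precedes $\ell$ in the order. The line $\ell'$ has a demand in this tube with tolerance at most $(1+3\kappa)\tau$. By Lemma 3.2(ii) and (iii), the anchor $o$ of $S(\ell')$ satisfies
$$\operatorname{dist}(o,\ell')\le u_{S(\ell')}(o)\le7(1+3\kappa)\tau .$$
Lemma 4.4 then supplies a legal starting node $v_r$ with $i-c<r\le i$.

Now scan the forks above $v_D$ from the bottom up, and list their distinct guards other than $\ell$ in order of first appearance. Let $X$ be the length of the longest prefix of this list all of whose members come after $\ell$ in the random order. If some guard precedes $\ell$, apply the previous paragraph to the lowest fork with such a guard. At most $c(X+1)$ forks lie between it and $v_D$, so the address uses at most $c(X+2)$ bits. If no guard precedes $\ell$, start at the root and use at most $c(X+1)$ bits.

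The list of guards does not depend on the random order. The event $X\ge j$ requires $\ell$ to be first among $j+1$ fixed lines. Hence
$$\mathbf E[X]\le\sum_{j=1}^{k-1}\frac1{j+1}\le\ln k .$$
There are at most $\mu k$ pivots, so the expected total number of bits is at most $B$. Some order therefore uses at most $B$ bits. Padding the string with zeros gives a code for $L'$. ∎

**Remark 5.3** This is consistent with the lower bound of [Har06]. Over all solutions, exponentially many points may occur as pivots, and the first line may need $\Theta(k)$ bits. The saving comes only from describing the lines together.

## 6 Clustering

Inequality (4) is useful only when $\tau_Q$ is small. We obtain small thresholds by applying it to random samples at all rates at once.

The algorithm has parameters $\kappa$ and $\delta\in(0,1/2]$. For each positive number $w$ listed by Lemma 4.5, it does the following.

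1. Set $\theta_0=\varepsilon w/n$ and $\Sigma=\{2^i\theta_0: i\ge0,\ 2^i\theta_0\le338nw\}$.
2. Set $\nu=\lceil C\mu k\ln(n/\varepsilon)\rceil$ for a large constant $C$, and $h=\lceil4\nu/\delta\rceil$.
3. For $m=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, form $Q_m$ by keeping each point of $P$ independently with probability $1/m$. Partition $Q_m$ as in Section 4.1 to make it a layer.
4. Evaluate on $P$ every set of lines enumerated by Theorem 5.2.

It returns the cheapest set found.

Let $L$ be optimal for a symmetric norm, and fix a listed $w\in[w^*/13,4w^*]$. Put $F=\max(f_L,\theta_0)$ and $\lambda=1+5\kappa$. Since $w^*\le\|f_L\|\le nw^*$, we have
$$n\theta_0\le4\varepsilon\|f_L\|,\qquad\|F\|\le(1+4\varepsilon)\|f_L\|,\qquad\|F\|_\infty\le13nw.\tag{5}$$

**Lemma 6.1** *With probability at least $0.95$, the algorithm evaluates a set $L'$ such that $g=f_{L'}/(1+3\varepsilon)$ satisfies, for all $\theta\ge\theta_0$,*
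$$\#\{x\in P: g(x)>\max(F(x),\lambda\theta)\}\ \le\ \delta\cdot\#\{x\in P:F(x)>\theta\}.\tag{6}$$

*Proof:* Let $\tau_m$ be the smallest $\theta\ge\theta_0$ with $\#\{F>\theta\}\le hm/2$. By the Chernoff bound, $Q_m$ has more than $h$ points with $F>\tau_m$ with probability at most $e^{-h/6}\le e^{-\nu}$. Together with Lemma 4.1, this shows that with probability at least $0.98$ every $Q_m$ is $\tau_m$-good for $L$.

Let $\mathcal U$ be the family of all sets of at most $k$ lines of the form $\ell_S$. It has $(n/\varepsilon)^{O(\mu k)}$ members and does not depend on the samples. For $L'\in\mathcal U$, define
$$X_m(L')=\{x\in P:f_{L'}(x)>(1+3\varepsilon)\max(F(x),\lambda\tau_m)\}.$$
A fixed set of more than $\nu m$ points misses $Q_m$ with probability at most $e^{-\nu}$. For $C$ large enough, a union bound shows that with probability at least $0.99$, every $X_m(L')$ that misses $Q_m$ has at most $\nu m$ points.

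Assume both events. By (5), $\Sigma$ meets the hypothesis of Theorem 5.2. So some enumerated $L'$ has $X_m(L')\cap Q_m=\emptyset$ for all $m$.

Given $\theta\ge\theta_0$, take the smallest $m$ with $\tau_m\le\theta$. It exists because the last threshold is $\theta_0$. The set on the left of (6) is contained in $X_m(L')$. If $m=1$, it is empty, since $Q_1=P$. Otherwise $\tau_{m/2}>\theta$, and so $\#\{F>\theta\}>hm/4\ge\nu m/\delta$. ∎

**Theorem 6.2** *Let $z\ge1$ be a constant. Given $n$ points in $\mathbb R^d$, one can compute, with probability at least $0.9$, a set of $k$ lines whose cost $\|f_L\|_z$ is within a factor $1+\varepsilon$ of the minimum, in time*
$$(k/\varepsilon)^{O\left(k\min(d,\ \varepsilon^{-1}\log\varepsilon^{-1})\right)}\cdot d\,n^{1+o(1)} .$$

*Proof:* Run the algorithm with $\kappa=4$ and $\delta=\varepsilon^z$, so that $\lambda=21$. Let $e(x)=g(x)$ if $g(x)>\max(F(x),\lambda\theta_0)$, and $e(x)=0$ otherwise.

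By (6), $\#\{e>\lambda\theta\}\le\delta\cdot\#\{F>\theta\}$ for $\theta\ge\theta_0$. This also holds for $0<\theta<\theta_0$, where the left side is unchanged and the right side can only grow. Integrating against $z\theta^{z-1}$ gives $\|e\|_z\le21\varepsilon\|F\|_z$. Since $g\le F+e+21\theta_0$, (5) yields $\|f_{L'}\|_z\le(1+O(\varepsilon))\|f_L\|_z$. Rescale $\varepsilon$.

Here $c$ is a constant, and $h$, $\Lambda$ and $|\Sigma|$ are polynomial in $k$, $\log n$ and $1/\varepsilon$. The running time is therefore $dn\,(k\varepsilon^{-1}\log n)^{t}$ with $t=O(\mu k)$. If $t\ge\sqrt{\log n}$, then $(\log n)^t\le t^{2t}=(k/\varepsilon)^{O(\mu k)}$. Otherwise $(\log n)^t=n^{o(1)}$. ∎

### 6.1 Other objectives

**Theorem 6.3** *Let $d$ be a constant, and let $\|\cdot\|$ be a symmetric norm that can be evaluated in $n^{1+o(1)}$ time. With probability at least $0.9$, one can minimize $\|f_L\|$ over sets of $k$ lines, up to a factor $1+\varepsilon$, in time $k^{O(k\log(1/\varepsilon))}n^{1+o(1)}$.*

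*Proof:* Take $\kappa=\delta=\varepsilon$. Then $\mu=O(1)$ and $c=O(\log(1/\varepsilon))$, and the time bound follows as before.

For every $\theta>0$ we have $\#\{g>\lambda\theta\}\le(1+\varepsilon)\#\{F>\theta\}$. This follows from (6) for $\theta\ge\theta_0$, and it is trivial for smaller $\theta$.

The sum of the $s$ largest entries of a non-negative vector $\varphi$ is $\int_0^\infty\min(s,\#\{\varphi>\theta\})\,d\theta$. So, for every $s$, this sum for $g$ is at most $\lambda(1+\varepsilon)$ times the sum for $F$. By Ky Fan's dominance principle [Bha97], domination of all these sums implies domination in every symmetric norm. Thus $\|g\|\le(1+5\varepsilon)(1+\varepsilon)\|F\|$. Apply (5) and rescale $\varepsilon$. ∎

## 7 A lower bound

Bentert *et al.* [BFG⁺26] showed that, under ETH, exact planar $k$-line means has no $n^{o(k)}$ time algorithm. We prove the statement needed here for the median. The distant points that force lines to be almost axis-parallel follow their construction, while the gadget is different.

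**Theorem 7.1** *There is a constant $c_0$ such that, under ETH, no algorithm computes a $(1+k^{-c_0})$-approximate $k$-line median in the plane in time $2^{o(k\log k)}n^{O(1)}$. Under randomized ETH, the same holds for randomized algorithms.*

*Proof:* In $K\times K$ *Clique*, we are given a graph on the vertices $(i,a)$, with $1\le i\le K$ and $a\in I=\{0,\dots,K-1\}$. We must decide whether it has a clique with one vertex for each $i$. Under ETH this cannot be done in time $2^{o(K\log K)}$, by a deterministic reduction [LMS18]. Set $k=2(K+1)$ and $N=K^2$.

**Constraints on sums.** For $1\le i,j\le K$ with $i\ne j$, define
$$D_{00}=\{0\},\quad D_{i0}=I,\quad D_{0j}=KI,\quad D_{ii}=(K+1)I,$$
$$D_{ij}=\{a+Kb:(i,a)\text{ is adjacent to }(j,b)\}.$$
Consider the constraints $x_i+y_j\in D_{ij}$ for all $0\le i,j\le K$. A clique $\{(i,a_i)\}$ gives the solution $x_0=y_0=0$, $x_i=a_i$, $y_i=Ka_i$, with all values in $[0,N]$. Conversely, given a solution, subtract $x_0$ from every $x_i$ and add it to every $y_j$. Reading the sums in base $K$ then gives a clique.

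Let $\phi_{ij}$ be the piecewise linear interpolation of the function that is $0$ on $D_{ij}$ and $1$ on the other integers. Let $\operatorname{sq}$ be the piecewise linear interpolation of $t^2$ at the integers. Put
$$\Phi_{ij}(x,y)=\phi_{ij}(x+y)+2\operatorname{sq}(x)+2\operatorname{sq}(y)-\operatorname{sq}(x+y)-\operatorname{sq}(x-y),$$
and $\Phi=\sum_{i,j}\Phi_{ij}(x_i,y_j)$.

We have $\operatorname{sq}(t)-t^2=s(1-s)$, where $s=\operatorname{dist}(t,\mathbb Z)$. This is an even, subadditive function of $t$. Hence $\Phi_{ij}(x,y)\ge\phi_{ij}(x+y)$, with equality at integer points. In particular, a clique gives $\Phi=0$.

If there is no clique, then $\Phi\ge1$ for all real $x_i,y_j$. To see this, round them to $\lfloor x_i+\theta\rfloor$ and $\lceil y_j-\theta\rceil$, with one $\theta$ uniform in $[0,1)$. Each sum $x_i+y_j$ goes to its floor or ceiling and keeps its mean. So the expectation of each $\phi_{ij}$ is unchanged, while every outcome violates a constraint.

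**The gadget.** Set $\rho=Nk(k+1)+1$, $M=10k\rho$, $R=10M$ and $G=100M$.

The functions $\operatorname{sq}$ and $\operatorname{sq}-\phi_{ij}$ are convex, with integer slopes and breakpoints. So on $[-M,M]^2$, the function $2\Phi_{ij}$ is a constant plus a sum of $M^{O(1)}$ terms of the forms
$$|x-s|,\qquad|y-s|,\qquad-|x+y-s|,\qquad-|x-y-s|,$$
with integers $|s|\le2M$.

Consider a vertical line at $x$ and a horizontal line at $y$, with $|x|,|y|\le M$. The point $(s,R)$ costs $|x-s|$, and $(R,s)$ costs $|y-s|$. The pair $(R,s-R)$, $(-R,s+R)$ costs $2R-|x+y-s|$ in total. Its reflection in the horizontal axis costs $2R-|x-y-s|$.

Place the points for $2\Phi_{ij}$ with their origin at $(iG,jG)$. For the vertical lines at $iG+x_i$ and horizontal lines at $jG+y_j$, with all offsets in $[-M,M]$, these points cost $C_0+2\Phi$ in total. Here $C_0$ is a known integer of size $k^{O(1)}$.

**Forcing the lines.** Let $Z$ be a sufficiently large polynomial in $k$, and let $W=|C_0|+1$. The $i$th vertical *bundle* has the $k+1$ *sites* $(iG,rZ)$, for $r=1,\dots,k+1$. Put $W$ points at each site, and $W$ more at the site shifted by $(N,0)$. Define the horizontal bundles symmetrically. A clique gives a solution of cost at most $C_1=C_0+WNk(k+1)$.

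Conversely, suppose that $k$ lines cost less than $C_1+1$. Then every site is within $\rho$ of a line.

A line within $\rho$ of two sites of a vertical bundle has slope at most $3\rho/Z$ relative to the vertical. At heights in $[0,(k+1)Z]$, it stays within horizontal distance $M$ of the bundle, and so it is far from all other sites. The same holds for horizontal bundles. Every other line is near at most one site per bundle, hence at most $k$ sites. Since there are $k(k+1)$ sites, the lines correspond one-to-one to the bundles.

The points at each site and its shifted copy cost at least $WN(1-3\rho/Z)$ together. Replacing each line by the axis-parallel line with the same intercept changes the cost of a gadget point by $O(kG\rho/Z)$. For $Z$ large enough, the total cost is thus at least $C_1+2\Phi-1$. So $\Phi<1$, and there is a clique.

The number of points, their coordinates and $C_1$ are all $k^{O(1)}$. An approximation with $\varepsilon=1/(2C_1)$ distinguishes the two cases. ∎

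**Remark 7.2** Repeating all points equally often raises $n$ to $2^{\Theta(k)}$ without changing the problem. So under ETH, for $k=\Theta(\log n)$ and $\varepsilon=k^{-c_0}$, there is no $n^{o(\log\log n)}$ time algorithm, while Theorem 6.2 gives $n^{O(\log\log n)}$. The real RAM plays no role in this comparison. In the plane, our algorithm compares only algebraic numbers of constant degree, apart from the final costs, for which relative accuracy $\varepsilon$ is enough.

## 8 Conclusions

Although coresets for $k$ lines are exponentially large, a near-optimal solution has a description of $O(k\log k+k\log\log n)$ bits, for fixed $\varepsilon$. This brings approximate $k$-line clustering, in any dimension, to the $2^{O(k\log k)}$ bound known for covering points exactly.

Our lower bound needs $\varepsilon$ to be polynomially small in $k$. We have not shown that the factor $\log k$ in the exponent is necessary for fixed $\varepsilon$, although removing it would give a single-exponential algorithm for Line Cover. It would also be interesting to reduce the exponent in Theorem 6.3 to $O(k\log(k/\varepsilon))$, and to find similar codes for flats of higher dimension.

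## References

[ABDN16] P. Afshani, E. Berglin, I. van Duijn, and J. S. Nielsen. Applications of incidence bounds in point covering problems. In *Proc. SoCG*, 2016.

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

[APV05] P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan. Approximation algorithms for a $k$-line center. *Algorithmica*, 42, 2005.

[BFG⁺26] M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana. Line cover and related problems. In *Proc. STACS*, 2026. arXiv:2512.17268.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[CK95] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42, 1995.

[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

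[FFS06] D. Feldman, A. Fiat, and M. Sharir. Coresets for weighted facilities and their applications. In *Proc. FOCS*, 2006.

[FFSS07] D. Feldman, A. Fiat, M. Sharir, and D. Segev. Bi-criteria linear-time approximations for generalized $k$-mean/median/center. In *Proc. SoCG*, 2007.

[FMS07] D. Feldman, M. Monemizadeh, and C. Sohler. A PTAS for $k$-means clustering based on weak coresets. In *Proc. SoCG*, 2007.

[FS12] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *Proc. SODA*, 2012.

[FSS20] D. Feldman, M. Schmidt, and C. Sohler. Turning big data into tiny data: Constant-size coresets for $k$-means, PCA, and projective clustering. *SIAM J. Comput.*, 49, 2020.

[Har06] S. Har-Peled. Coresets for discrete integration and clustering. In *Proc. FSTTCS*, 2006.

[HV02] S. Har-Peled and K. R. Varadarajan. Projective clustering in high dimensions using core-sets. In *Proc. SoCG*, 2002.

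[LM05] S. Langerman and P. Morin. Covering things with things. *Discrete Comput. Geom.*, 33, 2005.

[LMS18] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47, 2018.

[MT82] N. Megiddo and A. Tamir. On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*, 1, 1982.

[PPZ99] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.

[Rad97] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 77, 1997.

[VX12] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012.
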